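# Four-Round Attack-Free Multi-Party Contract Signing with Quantum Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Raman applied assume-guarantee synthesis to two-party contract signing. They found that it forces the offline trusted third party (TTP) to be *inviolable*: its first verdict binds everyone and is never changed. The known asynchronous protocols for $n$ signers instead let the TTP overturn aborts, and against $n-1$ dishonest signers every classical protocol needs $n$ rounds. We remove both drawbacks for signers who can send and store noiseless qubits. Assuming signatures secure against quantum adversaries, we give for every $n\ge2$ a symmetric asynchronous protocol with four rounds and a classical, inviolable TTP. Up to negligible error, it meets the assume-guarantee conditions and is attack-free against all efficient coalitions. For protocols with classical keys and an inviolable TTP, we also prove that: (a) for $n\ge3$, all signers but one need quantum memory; (b) for $n=2$, no classical protocol lets both signers abort; and (c) for $n\ge3$, four rounds are necessary if the signed contract is determined by its text and the keys. Finally, the same method takes offline any honest TTP whose responses are a public, deterministic function of its request log, which is impossible classically.

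## 1 Introduction

**Multi-party contract signing.** A group of $n$ mutually distrustful signers wish to sign a contract over an asynchronous network. If anybody obtains the signed contract, then every honest signer must obtain it, even when all the others collude. This requires a trusted third party [12]. In an *optimistic* protocol the TTP is offline, and hears of the exchange only if some signer gives up waiting.

**Inviolable trusted parties.** Chatterjee and Raman [9] treated the TTP as a player with its own objective, and asked which two-party protocols solve the resulting assume-guarantee synthesis problem [8]. In every solution the TTP answers the first request it receives, announces that verdict to both signers, and never contradicts it. No behavior of the signers can then violate its objective. Such a TTP is also easy to hold to account, since two conflicting verdicts prove that it misbehaved.

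They also sought a *symmetric* protocol, in which either signer may abort. The one they obtained needs a known bound on the delay of the channels to the TTP. Moreover, it is attack-free only if the behavior of the TTP is fixed.

**Existing protocols.** The standard two-party protocols [2, 13, 16] let only the originator abort. In the known asynchronous protocols for more signers, the TTP overturns an abort once it learns that the requester kept running the protocol [5, 17, 18, 20]. These protocols are also long. Garay and MacKenzie [14] proved that $n$ rounds are necessary against $n-1$ dishonest signers, and Baum-Waidner and Waidner [5] achieved $n+1$. For sequential protocols of this kind, the number of messages must be quadratic in $n$ [18].

These difficulties have a common cause. A dishonest signer can copy its state, ask for an abort with one copy, and continue the protocol with the other. We store the right to abort in a quantum state, so that a signer can prove that it has surrendered this right.

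**Our contributions.** Throughout, *classical* means non-quantum. Our constructions assume noiseless quantum operations by honest signers and signatures secure against quantum adversaries. They have negligible error against efficient adversaries. Our lower bounds assume that the initial keys are classical.

1. We give a symmetric protocol for any number of signers with **four rounds**, or $5(n-1)$ bundled messages when run on a ring (Theorem 3). It tolerates $n-1$ dishonest signers and uses no bound on any delay. Its TTP is classical and inviolable. Hence the linear round bound of [14] does not hold for quantum signers.
2. The protocol meets the assume-guarantee conditions for an $n$-party form of the objectives of [9]. It is attack-free even against coalitions that contain the TTP. For $n=2$ this removes both restrictions on the symmetric protocol of [9].
3. With an inviolable TTP, quantum memory is necessary. If $n\ge3$ and two of the signers store at most $q$ qubits each, then an $R$-round protocol has error $\Omega(4^{-q}R^{-2})$ (Theorem 1). For $n=2$, a classical protocol in which both signers can abort has error $\Omega(1/R)$ (Theorem 2). So the timing assumption in [9] cannot simply be dropped.
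4. With an inviolable TTP and $n\ge3$, four rounds are optimal when the signed contract is determined by its text and the keys, as ours is (Theorem 4).
5. The method extends beyond a single contract. Any honest online TTP whose responses are a public, deterministic function of its request log can be replaced by an offline one. The cost is one opening round and four rounds per batch of requests (Theorem 5). No classical protocol achieves this, even for two parties.

Only the first round of the signing protocol is quantum. Honest signers use Clifford gates and single-qubit measurements, and evaluate all cryptography classically. Like [9], we do not model abuse-freeness, and we do not claim it.

**Related works.** Brice et al. [7] extend the game-theoretic study of fair exchange to many players through strong secure equilibria. Mauw and Radomirović [17] characterize fairness for a broad class of multi-party protocols with an overturning TTP. Both works concern classical participants.

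Paunković, Bouda and Mateus [21] used measurements in complementary bases to accept or reject a contract; see also [25]. These are two-party protocols in which the TTP takes part in the initialization. In [21] the cheating probability is of order $N^{-1/2}$ after $N$ messages. Other recent quantum treatments of exchange and signing are [26, 27].

Unclonable tokens originate with Wiesner [24], and signing tokens with Ben-David and Sattath [6]. Our tokens are a variant of the two-tier tokenized signatures of Morimae, Poremba and Yamakawa [19], which build on [4]. The form of the states and the two ways of measuring them are theirs. We put signatures in place of preimages, add a cut-and-choose test against a dishonest issuer, and include a direct security proof. Our contribution is the use of such tokens in optimistic protocols, together with the lower bounds.

Revoking the previous state after agreeing on a new one is the discipline of Lightning channels [22], where it is enforced by penalties within a dispute period. Brick [3] avoids the dispute period by involving a committee in every update. Stronger unclonable primitives have been applied to payments and smart contracts in [1, 11, 23]. The alternating hybrid arguments in our lower bounds follow [10, 12].

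## 2 Multi-Party Contract Signing Protocols

In this section we describe the participants, the channels and the adversary.

**A participant model.** The participants are signers $1,\dots,n$ and the TTP. *Efficient* means quantum polynomial time in a security parameter $\lambda$. All participants are efficient, and $n$ is at most polynomial in $\lambda$. Initially they hold only classical keys.

A signer acts when it is told to start, when it receives a message, and when it is told to *give up*. Giving up models a timeout or a change of mind. A signer *decides* at most once, by outputting either a contract or "aborted".

**Signatures.** In our constructions the only setup is a signing key for each participant, with public verification keys. The signature scheme is classical, stateless and deterministic. It is existentially unforgeable by efficient adversaries who request signatures on classical strings. We write $[x]_i$ for the signature of participant $i$ on $x$. Every signed string implicitly contains the contract text, the list of participants and a nonce naming the instance. We treat these as fixed.

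**Channels.** The channels between signers are *unreliable*: the adversary may read, alter, delay or drop their contents. The channels between a signer and the TTP are *resilient*: each message arrives unaltered, after an arbitrary delay.

**An attack model.** An efficient adversary controls a fixed set $Y$ of participants, and the others are *honest*. It schedules all events, and tells honest signers when to start and when to give up. A string *appears* in a run if an honest participant sends or receives it, or if anybody outputs it.

A run is *complete* if, at its end, every undecided honest signer has given up and every message to or from the TTP has been delivered. Completeness plays the role of fair scheduling and bounded idle time in [9].

**Evidence.** A *verdict* of the TTP is either an *abort token* or a *resolution*. A *contract* is either a resolution or the list of all $n$ final signatures $[\mathsf{final}]_i$. All of these are publicly verifiable classical strings.

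## 3 LTL Specifications for the Participants

We now state the objectives. We evaluate LTL formulas on complete runs, with the last valuation repeated forever.

**Predicates.** Each of the following predicates stays true once it is set.

- $P_i$: signer $i$ has sent its promise to sign.
- $C_i$: signer $i$ has output a contract.
- $A_i$: signer $i$ has decided "aborted" and holds an abort token.
- $S_i$: the signature $[\mathsf{final}]_i$ or a resolution has appeared.
- $\mathit{AB}$, $\mathit{RS}$: an abort token, respectively a resolution, has appeared.
- $\mathit{REQ}$: the TTP has received a well-formed request.
- $\mathit{ANS}$: the TTP has sent a verdict to every signer.

**Specification for a signer.** Signer $i$ should not be bound unless it has promised. Once it has promised, it should end with a contract that no abort token contradicts, or with an abort token that no signature contradicts:
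$$\varphi_i=(\Diamond S_i\Rightarrow\Diamond P_i)\wedge\Big(\Diamond P_i\Rightarrow\big((\Diamond C_i\wedge\Box\neg \mathit{AB})\vee(\Diamond A_i\wedge\Box\neg S_i)\big)\Big).$$
Every contract sets $S_i$. So $\varphi_i$ implies fairness: if a contract appears, then $i$ obtains one.

This objective differs from those of [9] in three ways. A contract now excludes every abort token. A signer who has promised nothing may quit without a token. The originator's duty to begin is replaced by a separate viability requirement.

**Specification for the TTP.** The TTP should answer, and should not contradict itself:
$$\varphi_T=\Box(\mathit{REQ}\Rightarrow\Diamond \mathit{ANS})\wedge(\Box\neg \mathit{AB}\vee\Box\neg \mathit{RS}).$$

**Assume-guarantee conditions.** A formula *holds against $Y$* if, for every efficient adversary controlling $Y$, the probability of a complete run that violates it is negligible. Following [8, 9], a protocol meets the *assume-guarantee conditions* if:

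1. for every participant $p$, the formula $(\bigwedge_{p'\ne p}\varphi_{p'})\Rightarrow\varphi_p$ holds against the set of all other participants; and
2. the conjunction of all objectives holds against $\emptyset$.

A protocol is *attack-free* if, for every $Y$, the formula $(\bigwedge_{p\in Y}\varphi_p)\Rightarrow\bigwedge_{p\notin Y}\varphi_p$ holds against $Y$.

## 4 Failure of Classical Protocols

In this section we show that classical protocols admit an inviolable TTP only in the asymmetric two-party case. The bounds apply to arbitrary classical keys, arbitrary messages and any public test for contracts. The attacks corrupt only signers, and they only delay the messages of honest participants.

**Protocols with an inviolable TTP.** The TTP is silent until it receives a message. It has a write-once verdict, *abort* or *resolve*. It may keep any further state and may write to any signer.

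A signer writes to the TTP only after giving up. On giving up, it either *calls* the TTP or decides *locally*, that is, at once and without writing to the TTP. A decision taken earlier also counts as local. A signer that gives up before starting decides "aborted" locally. To *run $i$ alone* is to deliver the messages between $i$ and the TTP, and no others, for a polynomial number of steps fixed by the protocol.

**Rounds and cuts.** In the *optimistic run* of an $R$-round protocol, all signers are honest and none gives up. Each takes steps $1,\dots,R+1$. Step $r$ reads the messages of round $r-1$, if $r>1$, and sends those of round $r$, if $r\le R$.

A *cut* is a point at which each signer $i$ has taken $r_i$ steps, where $|r_i-r_j|\le1$ for all $i,j$. The scheduler can reach every cut. Steps of different signers act on different registers. Hence the joint state of $i$ and the idle TTP at a cut depends only on $r_i$.

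**Requirements.** We use only the following weak forms of viability, fairness and timeliness.

- **(V)** In the optimistic run every signer outputs a contract.
- **(F)** If an honest signer decides "aborted", then nobody outputs a contract.
- **(T)** If an honest signer calls the TTP and is at once run alone, then the TTP has a verdict and the signer decides accordingly.

Requirement (T) reflects the possibility that all the other signers are dishonest and silent. A protocol has *error $\varepsilon$* if each requirement fails with probability at most $\varepsilon$, against every efficient adversary that corrupts only signers.

### 4.1 The Need for Quantum Memory

Let $X(i,r)$ be the following experiment. Run to a cut with $r_i=r$, make $i$ give up, and run it alone if it calls. In this experiment we consider four probabilities:

- $\mathrm{la}(i,r)$, that $i$ decides "aborted" locally;
- $\mathrm{lc}(i,r)$, that $i$ outputs a contract locally;
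- $\mathrm{va}(i,r)$, that $i$ calls and the verdict is abort;
- $\mathrm{nc}(i,r)$, that $i$ outputs no contract.

Thus $\mathrm{la}(i,0)=\mathrm{nc}(i,0)=1$, and $\mathrm{lc}(i,R+1)\ge1-\varepsilon$ by (V).

**Lemma 1.** *For all $i\ne j$ and all $r,s\in\{0,\dots,R+1\}$ with $|r-s|\le1$, the following inequalities hold:*
$$\mathrm{nc}(i,r)\le \mathrm{la}(i,r)+\mathrm{va}(i,r)+\varepsilon,\tag{1}$$
$$\mathrm{la}(i,r)\le \mathrm{nc}(j,s)+\varepsilon,\tag{2}$$
$$\mathrm{nc}(i,r)+\mathrm{lc}(j,s)\le1+2\varepsilon.\tag{3}$$

*Proof.* Unless (T) fails, a call that yields no contract has the verdict abort. This gives (1).

For (2) and (3), run to a cut with $r_i=r$ and $r_j=s$, and make both signers give up. For (2), run only $j$ alone. If $i$ aborts locally and $j$ outputs a contract, then (F) fails. For (3), run only $i$ alone. If $i$ outputs no contract and $j$ outputs one locally, then (T) or (F) fails. ∎

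Next we let a dishonest signer $i$ follow the protocol and also perform a *side computation* at the cut $(r,\dots,r)$. This is an efficient computation that reads only the classical data of $i$ and talks only to the TTP. All other messages of the TTP are held back, so the main run is unaffected. Let $B$ be the event that the verdict is abort after the side computation.

**Lemma 2 (Side computations).** *Let $n\ge3$ and $j\ne i$, and let $j$ give up at the cut $(r,\dots,r)$. The probability that $B$ occurs and $j$ does not output a contract locally is at most $(2R+3)\varepsilon$.*

*Proof.* Let $k$ be a third signer. For $h\in\{j,k\}$ and $s\ge r$, let $g(h,s)$ be the probability that $B$ occurs and that $h$, giving up after step $s$, does not output a contract locally. This does not depend on how far the other signers have advanced beyond step $r$. By (V), $g(h,R+1)\le\varepsilon$.

Let $\{h,h'\}=\{j,k\}$ and $r\le s\le R$. Continue to the cut where $h'$ has taken $s+1$ steps and all others have taken $s$. Make $h$ and $h'$ give up, and run only $h$ alone.

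Suppose that $B$ occurs and that $h$ does not output a contract locally. The verdict cannot change, so $h$ decides "aborted" unless (T) fails. Then $h'$ outputs no contract unless (F) fails. Therefore
$$g(h,s)\le g(h',s+1)+2\varepsilon.$$
At most $R+1$ applications give $g(j,r)\le(2R+3)\varepsilon$. ∎

A signer *stores at most $q$ qubits* if, after each of its steps, its state consists of classical data and at most $q$ qubits. The case $q=0$ of the next theorem rules out all classical protocols.

**Theorem 1 (Three signers need quantum memory).** *Consider an $R$-round protocol with an inviolable TTP, $n\ge3$ signers and error $\varepsilon$. If two of the signers store at most $q$ qubits each, then*
$$\varepsilon\ \ge\ \frac{4^{-q}}{2(R+3)^2}.$$

*Proof.* Let the two signers be $1$ and $2$, and let $\{i,j\}=\{1,2\}$. We first bound $\mathrm{va}(i,r)$.

At the cut $(r,\dots,r)$, make $i$ and $j$ give up, and run only $i$ alone. If $i$ calls, the verdict is abort, and $j$ outputs a contract locally, then (T) or (F) fails. So with probability at least $\mathrm{va}(i,r)-2\varepsilon$, the verdict is abort and $j$ does not output a contract locally.

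Now let $i$ be dishonest. As its side computation it builds a replica of itself from its classical data and maximally mixed qubits. It makes the replica give up and runs it alone.

The joint state of the replica, $j$ and the TTP equals the joint state of $i$, $j$ and the TTP after a uniformly random Pauli operator is applied to the qubits of $i$. This operator is the identity with probability at least $4^{-q}$. Lemma 2 therefore gives
$$4^{-q}\big(\mathrm{va}(i,r)-2\varepsilon\big)\le(2R+3)\varepsilon.$$
Combining this with (1) and (2), we get for every $r\le R$
$$\mathrm{nc}(i,r)\le \mathrm{nc}(j,r+1)+4^q(2R+7)\varepsilon.$$
We apply this $R+1$ times, alternating between the two signers:
$$1=\mathrm{nc}(1,0)\le\varepsilon+4^q(R+1)(2R+7)\varepsilon\le2\cdot4^q(R+3)^2\varepsilon.\qquad∎$$

### 4.2 Failure of Symmetry for Two Signers

For two signers, classical protocols with an inviolable TTP exist [9, 16]. The next theorem shows that, over resilient channels, they cannot give both signers the power to abort.

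**Theorem 2 (Two classical signers cannot both abort).** *Consider a classical $R$-round protocol with an inviolable TTP, two signers and error $\varepsilon$. If $\mathrm{va}(1,s_1)\ge2/3$ and $\mathrm{va}(2,s_2)\ge2/3$ for some $s_1,s_2$, then $\varepsilon\ge1/(12R+27)$.*

*Proof.* Note that $s_1,s_2\ge1$. We use two kinds of attack, for $\{i,j\}=\{1,2\}$. In both, the dishonest signer follows the protocol and saves all its states. If giving up in one of those states would produce a contract locally, it outputs that contract.

- *Attack $(i,s)$, for $s_i\le s\le R+1$.* Signer $i$ is dishonest. Run to the cut with $r_i=s$ and $r_j=s-1$. Carry out $X(i,s_i)$ from the saved state. Then make $j$ give up, and run it alone.
- *Attack $(i)$.* Signer $j$ is dishonest. Run to the cut $(s_i,s_i)$, make $i$ give up, and run it alone.

There are at most $2R+4$ attacks. Run them all with the same keys and random tapes. With probability at least $1/3-(4R+9)\varepsilon$, both experiments $X(i,s_i)$ end in a call with verdict abort, (V) holds, and (F) and (T) hold in every attack. We show that no keys and tapes have all these properties, which proves the bound.

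Suppose that some do. Let $t_i$ be the least $r$ such that $i$, giving up after step $r$, outputs a contract locally. By (V), $1\le t_i\le R+1$. Name the signers so that $t_i\le t_j$.

- *Case 1. $s_i\le t_j$.* In attack $(i,t_j)$, signer $i$ outputs a contract and sets the verdict to abort. Signer $j$ has taken only $t_j-1$ steps, so it has no local contract and decides "aborted". This contradicts (F).
- *Case 2. $s_i>t_j$.* In attack $(i)$, signer $j$ outputs a contract and signer $i$ decides "aborted". This again contradicts (F). ∎

## 5 Revocable Tokens

In this section we describe the tokens, adapted from [19]. An *issuer* $I$ gives a token to a *holder*. The holder can turn it into a publicly verifiable *voucher*, or into a *receipt* that the issuer accepts, but not into both.

**Issuing.** Each token has a label $\ell$, which its issuer uses only once. For $k\in\{1,\dots,4\lambda\}$ and $b\in\{0,1\}$, let
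$$u_{k,b}=b\,\|\,[\mathsf{token},\ell,k,b]_I,$$
padded to a common length. The issuer picks independent uniform bits $c_k$. The token consists of the $4\lambda$ *blocks*
$$\tfrac1{\sqrt2}\big(|u_{k,0}\rangle+(-1)^{c_k}|u_{k,1}\rangle\big).$$
A block can be prepared with one Hadamard gate followed by CNOT and Pauli gates. We call a string $b\|\sigma$ *good for position $k$* if $\sigma$ is a valid signature of $I$ on $(\mathsf{token},\ell,k,b)$.

**Testing.** The holder chooses a uniformly random set of $2\lambda$ positions and measures those blocks in the standard basis. It accepts the token if every outcome is good. It keeps the outcomes and stores the other $2\lambda$ blocks.

**Redeeming.** A *voucher* of $I$ for $\ell$ is a list of good strings for $3\lambda$ distinct positions. To redeem the token, the holder measures the stored blocks in the standard basis and forms a voucher from its $4\lambda$ outcomes.

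**Destroying.** To destroy the token, the holder instead measures every stored qubit in the Hadamard basis. The *receipt* lists each stored position $k$ with its outcome $d_k$. The issuer examines only the first receipt it gets for $\ell$. It accepts if the receipt lists $2\lambda$ distinct positions, each satisfying
$$d_k\cdot(u_{k,0}\oplus u_{k,1})=c_k\pmod 2.\tag{4}$$

The first lemma protects the holder, and the second protects the issuer.

**Lemma 3.** *For an honest holder, the following assertions hold:*

1. *An honestly issued, unaltered token passes the test, and destroying it gives a receipt that the issuer accepts.*
2. *For any received state, the probability that the holder accepts it and later redeems it without obtaining a voucher is at most $2^{-\lambda}$.*

*Proof.* For assertion 1, every standard-basis outcome is good. The amplitude of a Hadamard outcome $d$ is proportional to $(-1)^{d\cdot u_{k,0}}+(-1)^{c_k+d\cdot u_{k,1}}$, which vanishes unless (4) holds.

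For assertion 2, nothing acts on the stored blocks until the holder chooses between redeeming and destroying. So the probability is at most that in the experiment where all blocks are measured in the standard basis on arrival. There the outcomes are independent of the tested set. Redeeming fails only if more than $\lambda$ positions are bad. A random half of the positions avoids $\lambda$ given ones with probability
$$\prod_{t=0}^{\lambda-1}\frac{2\lambda-t}{4\lambda-t}\le2^{-\lambda}.\qquad∎$$

**Lemma 4 (A receipt excludes a voucher).** *Let $E$ be an efficient algorithm that knows the verification key of an honest issuer. It may request signatures on classical strings not of the form $(\mathsf{token},\ell,\cdot,\cdot)$. It receives the token labelled $\ell$, submits one receipt, learns whether the receipt is accepted, and finally outputs a string $w$. The probability that the receipt is accepted and $w$ is a voucher for $\ell$ is at most $2^{1-\lambda}+2\delta$, where $\delta$ is the success probability of an efficient forger.*

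*Proof.* We make two changes that preserve the winning probability. First, we always tell $E$ that its receipt is accepted, and we perform the check at the end. The two experiments coincide whenever the receipt is correct.

Second, the issuer prepares
$$2^{-2\lambda}\sum_{b\in\{0,1\}^{4\lambda}}|b\rangle_{\mathsf B}\,|u_{1,b_1}\rangle\cdots|u_{4\lambda,b_{4\lambda}}\rangle$$
and keeps the register $\mathsf B$. Measuring $\mathsf B$ in the Hadamard basis gives uniform bits $c_k$ and leaves the token with exactly these phases. The bits are now used only in the final check, so we postpone the measurement until then.

Purify the experiment, and let $\psi$ be the state just before this measurement. The keys, the strings $u_{k,b}$, the receipt and $w$ are recorded in the standard basis. Define three projectors:

- $\Pi_{\rm acc}$: the receipt passes the check, with the $c_k$ read from $\mathsf B$ in the Hadamard basis.
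- $\Pi_=$: $w$ is a voucher, and the first bit of each of its strings equals the corresponding standard-basis bit of $\mathsf B$.
- $\Pi_{\ne}$: $w$ is a voucher, and at least one of these bits differs.

The sum $\Pi_=+\Pi_{\ne}$ only tests whether $w$ is a voucher, and it commutes with $\Pi_{\rm acc}$. Hence the winning probability is
$$\|\Pi_{\rm acc}(\Pi_=+\Pi_{\ne})\psi\|^2\le2\|\Pi_{\rm acc}\Pi_=\psi\|^2+2\|\Pi_{\ne}\psi\|^2.$$

Consider the second term. The projector $\Pi_{\ne}$ reads $\mathsf B$ in the standard basis, so we may measure $\mathsf B$ in that basis at the start. Then $E$ receives the classical strings $u_{k,b_k}$ for a uniform $b$. A forger can simulate this by requesting only those $4\lambda$ signatures, together with the ones $E$ asks for. In the event $\Pi_{\ne}$, the voucher contains a signature on some $(\mathsf{token},\ell,k,1-b_k)$, which was never requested. Thus $\|\Pi_{\ne}\psi\|^2\le\delta$.

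Consider the first term. Both projectors are block diagonal with respect to the recorded values, so fix these values. We may assume that $w$ is a voucher and that the receipt lists $2\lambda$ distinct positions, since otherwise the product is zero. As $3\lambda+2\lambda-4\lambda=\lambda$, some set $J$ of $\lambda$ positions occurs in both.

On the qubits of $\mathsf B$ indexed by $J$, the projector $\Pi_=$ forces one standard basis vector, and $\Pi_{\rm acc}$ forces one Hadamard basis vector. Their inner product has absolute value $2^{-\lambda/2}$. So $\|\Pi_{\rm acc}\Pi_=\|\le2^{-\lambda/2}$, and the bound follows. ∎

## 6 A Symmetric Four-Round Protocol

We now present the protocol. Each signer obtains the right to abort from all the others before it promises. It surrenders that right once it is able to resolve. It releases its signature only when all the others have surrendered theirs.

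> **Protocol 1: Main protocol for signer $i$.**
>
> 1. On starting, issue a token labelled $j$ to every signer $j\ne i$.
> 2. On accepting a token labelled $i$ from every other signer, send $[\mathsf{promise}]_i$ to all signers.
> 3. On holding all $n$ promises, destroy the tokens and send each receipt to its issuer.
> 4. On accepting receipts for all $n-1$ tokens issued in step 1, send $[\mathsf{final}]_i$ to all signers.
> 5. On holding all $n$ final signatures, output them as the contract.

The steps are taken in order, and early messages are buffered. Only the first token from each issuer is tested. If a test or a check fails, the signer waits until it gives up. A signer that has given up or decided takes no further step of Protocol 1.

**Abort and resolve subprotocols.** An undecided signer $i$ that gives up acts as follows.

- Before step 2, it decides "aborted" locally.
- Between steps 2 and 3, it redeems its tokens and sends an *abort request*. This consists of $[\mathsf{abort}]_i$ and a voucher for the label $i$ from every other signer.
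- After step 3, it sends a *resolve request*, which consists of all $n$ promises.

**The TTP.** The TTP ignores everything except the first well-formed request $x$. It sends $(x,[x]_T)$ to all signers. Such a pair is an abort token if $x$ is a well-formed abort request, and a resolution if $x$ is a well-formed resolve request. An undecided signer that receives a valid verdict decides accordingly.

### 6.1 The Protocol is Attack-Free

In the following theorem, assertion 3 says that an honest signer relies only on the objective of the TTP, and not on its program.

**Theorem 3 (Symmetric attack-free protocol).** *In the model of Section 2, for every $n\ge2$, the following assertions hold:*

1. *Suppose that all signers are honest and start, none gives up, and all messages arrive unaltered. Then every signer outputs the contract after four rounds, without the TTP. On a ring, $5(n-1)$ messages suffice.*
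2. *The objective $\varphi_T$ holds against every $Y$ that does not contain the TTP.*
3. *For every signer $i$, the formula $\varphi_T\Rightarrow\varphi_i$ holds against every $Y$ that does not contain $i$.*

*Consequently, the protocol meets the assume-guarantee conditions and is attack-free.*

*Proof.* For assertion 1, all tests and checks succeed by Lemma 3, and only steps 1–4 send messages.

On a ring, a single bundle of messages visits the signers in cyclic order. At each visit the signer removes the messages addressed to it, takes every enabled step, and adds its new messages. We claim that after visit $r(n-1)+1$ every signer has taken step $r$. This is clear for $r=1$. If it holds for $r$, then at that visit and at each of the next $n-1$ visits, the visited signer has all its round-$r$ messages and takes step $r+1$. So the run ends after $5(n-1)$ transmissions.

For assertion 2, the honest TTP sends a verdict to everyone on its first well-formed request, and signs nothing else. A verdict of the other kind would contain a forgery.

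For assertion 3, fix an honest signer $i$. We exclude three events.

- **(E1)** A valid signature of $i$ appears on a string that $i$ has not yet signed.
- **(E2)** Signer $i$ redeems an accepted token and obtains no voucher.
- **(E3)** For some $j$, signer $i$ accepts a receipt for the label $j$, and a voucher of $i$ for that label appears at any time.

The event (E1) has negligible probability by unforgeability, and (E2) by Lemma 3. For (E3), apply Lemma 4 to each of the $n-1$ labels. Here $E$ is the entire run, apart from the signing key of $i$ and the issuing and checking of this one token. At the end, $E$ outputs a voucher if one has appeared.

In a run that avoids these events, we have two facts.

**(a)** *If $S_i$ holds, then $P_i$ holds.* Signer $i$ produces $[\mathsf{final}]_i$ only after step 2, and every resolution contains $[\mathsf{promise}]_i$.

**(b)** *If $i$ ever takes step 4, then no abort token appears at any time.* An abort token contains an abort request of some signer $j$. If $j\ne i$, the request contains a voucher of $i$ for the label $j$. But $i$ accepted a receipt for this label, so (E3) would occur. If $j=i$, the request contains $[\mathsf{abort}]_i$. Signer $i$ signs this only on giving up before step 3, and then it never takes step 4.

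Now let the run be complete and satisfy $\varphi_T$. Fact (a) is the first conjunct of $\varphi_i$. For the second, assume $\Diamond P_i$.

We first show that $i$ decides. Otherwise it has given up, necessarily after step 2. Its request is well-formed, because (E2) does not occur. The request is delivered, so by $\varphi_T$ the TTP sends a verdict to $i$. The verdict is delivered and $i$ decides, a contradiction.

Since $i$ has promised, there are three ways in which it can decide.

- *Case 1. Signer $i$ decides in step 5.* Then $\Diamond C_i$ holds, and (b) gives $\Box\neg\mathit{AB}$.
- *Case 2. Signer $i$ decides on a resolution.* Then $\Diamond C_i$ and $\Diamond\mathit{RS}$ hold, and $\varphi_T$ gives $\Box\neg\mathit{AB}$.
- *Case 3. Signer $i$ decides on an abort token.* Then $\Diamond A_i$ holds, and by $\varphi_T$ no resolution appears. By (b), signer $i$ never takes step 4, so $[\mathsf{final}]_i$ never appears. Hence $\Box\neg S_i$ holds.

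This proves assertion 3. The assume-guarantee conditions follow directly from assertions 2 and 3.

For attack-freeness, consider a complete run that satisfies the objectives of all members of $Y$. Then $\varphi_T$ is true: by assumption if the TTP is in $Y$, and otherwise by assertion 2, up to negligible probability. Assertion 3 then gives $\varphi_i$ for every honest signer $i$. ∎

The protocol also has negligible error in the sense of Section 4. Assertion 1 gives (V). Facts (a) and (b) do not use completeness, and together with the uniqueness of the verdict they give (F). Requirement (T) fails only through (E2) or a forgery.

### 6.2 The Need for Four Rounds

A protocol has a *fixed contract* if (V) holds in a stronger form: every signer outputs a contract $\sigma$ that is determined by the keys. Protocol 1 has a fixed contract because signing is deterministic. The following theorem places no limit on quantum memory.

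**Theorem 4 (Four rounds are optimal).** *Consider an $R$-round protocol with an inviolable TTP, $n\ge3$ signers and error $\varepsilon$. If $R\le2$, or if $R=3$ and the contract is fixed, then $\varepsilon\ge1/50$.*

*Proof.* By adding empty rounds we may take $R=3$. Let $i,j,k$ be distinct signers.

The initial state of $i$ is classical. So at the cut $(0,\dots,0)$ a side computation can start a fresh replica of $i$, let it take step 1, make it give up, and run it alone. At that cut $j$ never outputs a contract locally. Lemma 2 therefore gives $\mathrm{va}(i,1)\le9\varepsilon$.

Starting from $\mathrm{la}(k,0)=1$, we apply (2), (1), (2) and (3) in turn:
$$\mathrm{nc}(i,1)\ge1-\varepsilon,\quad \mathrm{la}(i,1)\ge1-11\varepsilon,\quad \mathrm{nc}(k,2)\ge1-12\varepsilon,\quad \mathrm{lc}(j,3)\le14\varepsilon.$$
If the original protocol has at most two rounds, then $\mathrm{lc}(j,3)\ge1-\varepsilon$, and so $\varepsilon\ge1/15$.

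Otherwise the contract is fixed. Starting from $\mathrm{lc}(k,4)\ge1-\varepsilon$, we apply (3), (2) and (1):
$$\mathrm{nc}(j,3)\le3\varepsilon,\qquad \mathrm{la}(k,2)\le4\varepsilon,\qquad \mathrm{va}(k,2)\ge1-17\varepsilon.$$
Consider the cut where $j$ has taken three steps and every other signer has taken two. Make $k$ give up and run it alone, and then make $j$ give up. Let $D$ be the event that the verdict is abort and $j$ does not output a contract locally. Then $\Pr[D]\ge1-31\varepsilon$.

Now corrupt every signer except $j$. At this cut the adversary holds everything needed for step 3 of all corrupt signers, and then for step 4 of $k$. It performs these steps as a unitary $U$ with ancillas, measures the output of $k$, and applies $U^{-1}$. It then continues as in the previous paragraph, runs $j$ alone, and outputs the measured string.

Let $\psi$ purify the state at the cut, including the ancillas and a record of the keys. Let $\Pi$ project onto the states for which the output after $U$ is $\sigma$. Since the contract is fixed, $\|\psi-\Pi\psi\|\le\sqrt\varepsilon$. The branch in which the adversary reads $\sigma$ is exactly $\Pi\psi$.

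We can write $\Pr[D]=\|M\psi\|^2$ for an operator $M$ of norm at most $1$. So the adversary obtains $\sigma$, and $D$ occurs, with probability
$$\|M\Pi\psi\|^2\ge\|M\psi\|^2-2\sqrt\varepsilon\ge1-31\varepsilon-2\sqrt\varepsilon.$$
In this event (T) or (F) fails for $j$. Hence $33\varepsilon+2\sqrt\varepsilon\ge1$, which implies $\varepsilon\ge1/50$. ∎

## 7 From Online to Offline Trusted Parties

In this section we apply the tokens to services other than contract signing.

**Certified logs.** A signer *submits* an entry by signing it together with its name and a serial number. The adversary may hand entries to honest signers at any time. A *log* is a sequence of distinct signed entries.

An online TTP appends entries as they arrive, and sends each new log, signed, to all signers. Suppose that a trusted party's responses are a public, deterministic function of the requests it has processed. Then anybody can compute those responses from its log. It therefore suffices to provide the log with an offline TTP.

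A *certificate* for a log $L$ is either $[\mathsf{log},L]_T$ or the list of all $n$ signatures $[\mathsf{log},L]_i$. A log is *certified* if a certificate for it appears.

> **Protocol 2: Certified log, for signer $i$.**
>
> *Opening.* Issue a token labelled $(0,j)$ to every $j\ne i$. *Join* on accepting a token labelled $(0,i)$ from every other signer. Let $L_0$ be the empty log. Then, for epochs $e=1,2,\dots$:
>
> 1. Send every $j\ne i$ the newly submitted entries and a token labelled $(e,j)$.
> 2. On receiving these messages from all others and accepting their tokens, form $L_e$ by appending the new entries of this epoch to $L_{e-1}$ in sorted order. Send $[\mathsf{promise},e,L_e]_i$ to all signers.
> 3. On holding all $n$ promises for $(e,L_e)$, destroy the tokens labelled $(e-1,i)$ and send the receipts.
> 4. On accepting the receipts for $(e-1,j)$ for all $j\ne i$, send $[\mathsf{log},L_e]_i$ to all signers. The epoch ends when $i$ holds all $n$ of these signatures.

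**The exit subprotocol.** A signer that gives up leaves Protocol 2 for good. If it has joined, let $e$ be the last epoch in which it took step 3, or $0$ if there is none. It still holds the tokens labelled $(e,i)$. It redeems them and sends an *exit request*, which consists of:

- the pair $(e,L_e)$ and the signature $[\mathsf{exit},e]_i$;
- a voucher for $(e,i)$ from every other signer; and
- all $n$ promises for $(e,L_e)$. For $e=0$ no promises are needed, and the log must be empty.

The TTP adopts the log in the first well-formed exit request and sends it, signed, to all signers. From then on it acts as the online TTP. A signer that has given up and has received a certificate from the TTP sends the TTP all its entries, past and future.

In this section a run is *complete* if every honest signer has given up and all messages to or from the TTP have been delivered.

**Theorem 5 (Taking a TTP offline).** *In the model of Section 2, let the TTP and at least one signer be honest. Except with negligible probability, the following assertions hold:*

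1. *The certified logs are totally ordered by the prefix relation. They contain an entry of an honest signer only if that signer submitted it.*
2. *The log adopted by the TTP extends every log that the signers certify, whether earlier or later.*
3. *In a complete run, every honest signer that has joined holds a certificate for a log that extends all certified logs and contains all its entries.*
4. *If all signers are honest and start, none gives up, and all messages arrive unaltered, then all join after one round. Each epoch then certifies the pending entries in four rounds, without the TTP.*

*Proof.* As in Theorem 3, we exclude forgeries, failed redemptions by honest holders, and vouchers for tokens whose honest issuer accepts a receipt. There are polynomially many tokens, so these events have negligible probability.

Fix an honest signer $h$, and let $L_0,L_1,\dots$ be its logs. Each extends the previous one. A log certified by the signers carries the signature of $h$. So it equals $L_e$ for an epoch $e$ in which $h$ took step 4.

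Consider a well-formed exit request of a signer $j$ for $(e',L)$. We have $L=L_{e'}$, because either $e'=0$ or the request contains the promise of $h$ for epoch $e'$. Suppose that, at any time, $h$ takes step 4 in an epoch $e>e'$. Then it takes step 4 in epoch $e'+1$.

- *Case 1. $j\ne h$.* Signer $h$ accepts a receipt for $(e',j)$, and the request contains a voucher of $h$ for this label. We have excluded this event.
- *Case 2. $j=h$.* Signer $h$ signed $(\mathsf{exit},e')$, so it never takes step 3 of epoch $e'+1$. This is a contradiction.

Hence $e\le e'$, which proves assertion 2. The TTP only appends to the adopted log, and entries cannot be forged. This gives assertion 1.

For assertion 3, an honest signer that has joined sends a well-formed exit request. So the TTP adopts a log, and the signer receives a certificate. The signer then sends all its entries, and the TTP appends those that are missing. The final log of the TTP reaches the signer, and by assertion 2 it extends every certified log. Assertion 4 follows from Lemma 3. ∎

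**Failure of classical protocols.** For $n\ge2$, no classical protocol satisfies assertions 1, 3 and 4, even with polynomially many rounds for the opening and for each epoch.

To see this, let a dishonest signer 2 follow the protocol and save its state after the opening. Signer 1 then submits an entry $x$. By assertions 1 and 4, the signers certify a log whose only entry is $x$, and the TTP is not contacted.

Signer 2 now resumes the saved state, submits an entry $y$, gives up, and is run alone. The saved copy and the TTP cannot distinguish this from a run in which signer 2 is honest and the others fall silent after the opening. Nor can they distinguish it from a run in which the others are honest, are delayed, and have submitted nothing. By assertions 3 and 1, the copy obtains a certificate for a log that contains $y$ but not $x$. The two certified logs are incomparable, which contradicts assertion 1.

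**Example (Payment channels).** Let the entries be payments, and let the TTP pay out deposits according to the log it adopts. By assertion 2, any signer that has joined can close the channel with one classical message, and no certified payment is lost. There is no dispute period, and the other signers need not watch the TTP. Funds should be committed only after their owners have joined.

## 8 Conclusion

Assume-guarantee synthesis singled out a TTP that decides once. Over resilient channels, classical signers can use such a TTP only if there are two of them and their roles differ. Signers with quantum memory can use it in any number and symmetrically. They need four rounds, which is optimal for fixed contracts when $n\ge3$. By Theorem 5, a service with a public, deterministic TTP can be designed or synthesized as if the TTP were online, and then run with the TTP offline.

Our protocols use $n(n-1)$ tokens per exchange, so the bundles on a ring are large. They also assume noiseless storage, and their promises are publicly verifiable. Reducing the total communication, tolerating noise and adding abuse-freeness are left for future work.
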